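# Sharp limits on finite sample improvements over the optimal adjustment set in Gaussian causal linear models

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a causal linear model, least squares adjustment for the O-set has the smallest asymptotic variance among all valid adjustment sets. We determine how much can be gained over this estimator in finite samples without ever doing worse. We consider Gaussian models, a single treatment and outcome, and estimators that use the treatment, the outcome and any non-forbidden covariates. An estimator is *safe* if its mean squared error is at most that of the O-set estimator in every Gaussian model compatible with the causal DAG. Suppose there are $n$ observations and the O-set has $k$ nodes, with $2\le k\le n-3$. We show that the largest relative reduction in mean squared error that a safe estimator can achieve at a prescribed model is of order $\sqrt{(k/n)\log(en/k)}$. The upper and lower bounds hold with absolute constants, for every DAG and every prescribed model. If $k\to\infty$ and $k/n\to0$, the reduction is at most $(1+o(1))\pi^{-1}\sqrt{2(k/n)\log(n/k)}$. Among DAGs in which the parents of the treatment lie in the O-set, this constant is attained if and only if those parents form a vanishing fraction of the O-set.

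## 1 Introduction

A causal graph usually allows a total effect to be estimated by adjusting for many different covariate sets. For causal linear models, Henckel, Perković and Maathuis (2022) showed that one of them, the O-set, minimizes the asymptotic variance of the least squares estimator, whatever the edge coefficients and error variances are. Witte et al. (2020) gave another description of this set, and Rotnitzky and Smucler (2020) extended its optimality to non-parametric adjustment.

The O-set can be large, and each of its nodes costs a degree of freedom. For a given model and sample size, another adjustment set may therefore have a smaller mean squared error (Rutsch et al., 2025), but that set can be much worse in other models. This leads to the following question. If we insist on being at least as accurate as the O-set estimator in *every* model, by how much can we beat it in a model of our choice?

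Some improvement is known to be possible. Brown (1990) showed that the least squares intercept is inadmissible given two or more Gaussian covariates of known distribution. Building on Baranchik (1973), Spiess (2017) constructed an unbiased estimator of a treatment effect that dominates least squares, provided that the treatment is exogenous and there are at least three Gaussian controls. With $k$ covariates and $n$ observations, an unbiased estimator can save at most a fraction $(k+2)/n$ of the mean squared error (Proposition 3.4). These works do not determine how much a general estimator can save.

Our first result (Theorem 3.1) answers this up to absolute constants, for Gaussian models and estimators that do not use forbidden covariates. For $2\le k\le n-3$, the largest saving is of order
$$\sqrt{(k/n)\log(en/k)} .$$
This is far more than $k/n$ when $k/n$ is small, and it is available under arbitrary confounding. On the other hand, it tends to zero whenever $k=o(n)$.

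Our second result (Theorem 3.5) concerns the constant when $k\to\infty$ and $k/n\to0$. The best constant over all graphs is $\sqrt2/\pi$, and it is attained for randomized treatments. It is strictly smaller if the parents of the treatment lie in the O-set and make up a positive fraction of it.

Doing well at one point subject to a bound on the risk everywhere is a problem that goes back to Hodges and Lehmann (1952). Bickel (1983) studied it for a normal mean, including the limit of small gains. There, any gain requires a larger risk somewhere else, whereas we allow no increase. Our proofs combine several classical ideas:

- the differential inequality of Hodges and Lehmann (1951);
- the extremal property of the Fejér kernel (see Boas and Kac, 1945);
- deconvolution kernels (Stefanski and Carroll, 1990);
- the observation of Stein (1964) that coordinates with unknown means carry one-sided information about a variance.

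All proofs are given in the Supplement.

## 2 Preliminaries

**Gaussian causal linear models.** Let $\mathcal G=(\mathbf V,\mathbf E)$ be a DAG. A *model* is a system
$$V_i=\sum_{V_j\in \mathrm{pa}(V_i)}\alpha_{ij}V_j+\epsilon_{v_i},\qquad V_i\in\mathbf V,$$
with arbitrary real coefficients and independent centered Gaussian errors with positive variances. We fix a node $X$ and a descendant $Y\ne X$. The total effect $\tau$ is the sum, over all directed paths from $X$ to $Y$, of the products of their edge coefficients.

**The O-set.** The causal nodes $\mathrm{cn}$ are the nodes other than $X$ on directed paths from $X$ to $Y$. The forbidden nodes are $\mathrm{forb}=\mathrm{de}(\mathrm{cn})\cup\{X\}$, where every node counts as its own descendant. The O-set is $\mathbf O=\mathrm{pa}(\mathrm{cn})\setminus\mathrm{forb}$. We write $\mathbf N=\mathbf V\setminus \mathrm{de}(\mathrm{cn})$. This set consists of $X$ and the non-forbidden nodes, so it contains every valid adjustment set.

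**Lemma 2.1.** *The set $\mathbf O$ contains no descendant of $X$. In every model,*
$$Y=\tau X+\beta^T\mathbf O+\epsilon,\qquad X=\gamma^T\mathbf O+\xi, \tag{1}$$
*where $\epsilon\sim\mathcal N(0,\sigma^2)$ is independent of $\mathbf N$ and $\xi\sim \mathcal N(0,\sigma_x^2)$ is independent of $\mathbf O$. The parameters $\tau$, $\beta$ and $\sigma>0$ can be varied freely without changing the law of $\mathbf N$.*

**Estimators.** An *estimator* is a measurable function of $n$ independent observations of $(\mathbf N,Y)$. This includes every data-driven selection or average of adjustment estimators based on non-forbidden covariates. We write $R(\delta,M)=E_M(\delta-\tau)^2$ for the mean squared error of $\delta$ in the model $M$.

Let $k=|\mathbf O|$ and $m=n-k$, and assume throughout that $m\ge3$. Let $\hat\tau$ be the coefficient of $X$ in the least squares regression of $Y$ on $X$ and $\mathbf O$, without intercept. It is unbiased, and
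$$R(\hat\tau,M)=\frac{\sigma^2}{(m-2)\,\sigma_x^2}.$$

**Safe estimators and their gain.** An estimator $\delta$ is *safe* if $R(\delta,M')\le R(\hat\tau,M')$ for every model $M'$ on $\mathcal G$. We define
$$\mathrm{gain}(\delta,M)=1-\frac{R(\delta,M)}{R(\hat\tau,M)},\qquad \Gamma_n(M)=\sup_{\delta\text{ safe}}\mathrm{gain}(\delta,M).$$
The estimators in the supremum may be tailored to $M$. One can think of $M$ as a guess that costs nothing if it is wrong.

## 3 Main results

### 3.1 The order of the largest gain

**Theorem 3.1.** *There are absolute constants $0<c<C<\infty$ with the following property. Let $Y\neq X$ be a descendant of $X$ in a DAG $\mathcal G$, let $k=|\mathbf O|$, and suppose that $2\le k\le n-3$. Then, for every Gaussian causal linear model $M$ on $\mathcal G$,*
$$c\sqrt{\frac kn\log\frac{en}{k}}\;\le\;\Gamma_n(M)\;\le\; C\sqrt{\frac kn\log\frac{en}{k}} .$$

Up to constants, the graph thus matters only through the size of its O-set, and the edge coefficients do not matter at all.

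**Corollary 3.2.** *Along any sequence of DAGs, Gaussian models and sample sizes with $2\le k\le n-3$, we have $\Gamma_n(M)\to0$ if and only if $k/n\to0$.*

If $k=o(n)$, no safe estimator improves on the O-set to first order, even at a single model. If $k$ is proportional to $n$, a constant fraction of the mean squared error can be saved at any prescribed model.

**Example 3.3.** Let $\mathcal G$ be a complete DAG whose last two nodes are $X$ and $Y$. Then $\mathbf O$ consists of all other nodes, and the models give all non-singular centered Gaussian laws. Theorem 3.1 therefore also gives the order of the largest safe gain for one coefficient in a Gaussian random design regression with completely unknown covariance matrix.

The next result shows that gains much larger than $k/n$ require bias and are local. Given $M$, let $M_t$ be a model obtained by adding $t\sigma\xi/(\sigma_x\sqrt n)$ to the equation for $Y$ in (1), keeping the law of $\mathbf N$. This shifts $\tau$ by $t$ asymptotic standard errors. Put
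$$\eta=\frac{k+2}{n-k-2}.$$

**Proposition 3.4.** *If $\delta$ is unbiased in every model, then $\mathrm{gain}(\delta,M)\le (k+2)/n$. If $\delta$ is safe, then for every bounded interval $I$,*
$$\int_I \mathrm{gain}(\delta,M_t)\,dt\le \eta|I|+4\sqrt\eta .$$

### 3.2 The sharp constant and the role of confounding

Let
$$\Gamma^*=\frac1\pi\sqrt{\frac{2k}{n}\log\frac nk}.$$

**Theorem 3.5.** *Consider a sequence of DAGs, Gaussian causal linear models $M$ and sample sizes such that $k\to\infty$ and $k/n\to0$.*

*(i) We have $\limsup \Gamma_n(M)/\Gamma^*\le1$.*

*(ii) If $\mathrm{pa}(X)\subseteq\mathbf O$ and $|\mathrm{pa}(X)|/k\to\phi\in[0,1]$, then*
$$\sqrt{1-\phi}\;\le\;\liminf\frac{\Gamma_n(M)}{\Gamma^*}\;\le\;\limsup\frac{\Gamma_n(M)}{\Gamma^*}\;\le\;\sqrt{1-\phi/2}.$$

By passing to subsequences we obtain a graphical criterion.

**Corollary 3.6.** *In the setting of Theorem 3.5, suppose that $\mathrm{pa}(X)\subseteq\mathbf O$. Then $\Gamma_n(M)/\Gamma^*\to1$ if and only if $|\mathrm{pa}(X)|=o(k)$. In particular, this limit holds if $X$ has no parents.*

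The constant has the following informal explanation. Along the models $M_t$, the standardized bias of a safe estimator stays within $\pm\sqrt\eta$ and is nearly decreasing. The gain is about twice the rate at which the bias falls. A bias component of frequency $L$ and size $\sqrt\eta$ costs variance of order $\eta e^{L^2}$, and only about $\sqrt\eta$ is available to pay for it. Hence $L^2\approx\frac12\log(1/\eta)$. A non-negative function with integral $2\sqrt\eta$ and frequencies at most $L$ has height at most $L\sqrt\eta/\pi$. Twice this height is approximately $\Gamma^*$.

### 3.3 The two restrictions in Theorem 3.1

The assumption $k\ge2$ cannot be dropped. The following statement is essentially classical (Blyth, 1951; James and Stein, 1961), and we prove it for completeness.

**Proposition 3.7.** *If $k\le1$ and $n\ge k+5$, then $\Gamma_n(M)=0$ for every Gaussian model $M$.*

Nor can the exclusion of forbidden covariates be dropped. Mediators are known to allow first order gains (Gupta et al., 2021; Guo and Perković, 2022).

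**Example 3.8.** Consider $X\to A\to Y$, with $k$ further parents of $A$, which form the O-set. Write $\hat\tau=a^TY$, where $a$ depends on the observations of $X$ and $\mathbf O$. Let $P$ be the projection onto the observed column of $A$. The mean squared error of $a^TPY$ is smaller than that of $\hat\tau$ by $\mathrm{var}(\epsilon_y)E(|a|^2-|Pa|^2)\ge0$. When all edge coefficients vanish, $P$ projects onto a uniformly random line independent of $a$, and the gain is $1-1/n$.

## 4 Discussion

For Gaussian models and estimators that avoid forbidden covariates, we have determined how far the optimality of the O-set is from holding in finite samples. The order is known for all $2\le k\le n-3$, and the best constant over all graphs is known for $1\ll k\ll n$.

Our estimators are designed to establish these limits. The constant $c$ that our proof gives in Theorem 3.1 is small, and Theorem 3.5 is asymptotic, so we make no claim about performance at moderate sample sizes.

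We have not determined the constant in Theorem 3.5(ii) when $\phi>0$, and we do not treat joint interventions. The upper bounds at a Gaussian model apply in particular to estimators that are safe for all error distributions. Our constructions, however, are only shown to be safe under Gaussian errors.

---

# Supplement

Section A fixes coordinates, Section B proves the upper bounds on the gain, and Section C constructs the estimators. Unless stated otherwise, $c$ and $C$ are positive absolute constants that may change from line to line. For $0<x<1$ we write
$$L(x)=\sqrt{\tfrac12\log(1/x)}.$$

## A Preliminaries and existing results

### A.1 Existing results

We use Stein's identity $E[(Z-\mu)^TF(Z)]=E[\operatorname{div}F(Z)]$ for $Z\sim\mathcal N(\mu,I)$. We also use Chebyshev's association inequality: an increasing and a decreasing function of one real random variable have non-positive covariance.

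**Lemma A.1** (Trefethen and Weideman, 2014, Theorem 5.1). *Let $w$ be holomorphic on the strip $|\operatorname{Im}z|<a$ and tend to zero uniformly there as $|z|\to\infty$. Suppose that $\int|w(x+is)|\,dx\le A$ for all $|s|<a$. Then, for every $\Delta>0$,*
$$\Big|\Delta\sum_{j\in\mathbb Z}w(j\Delta)-\int_{\mathbb R} w\Big|\le\frac{2A}{e^{2\pi a/\Delta}-1}.$$

### A.2 Proof of Lemma 2.1

If a parent of a causal node is a descendant of $X$, then it is $X$ or a causal node. The remaining parents of causal nodes are not forbidden, and they form $\mathbf O$. Substituting the equations of the causal nodes into each other gives the first equation in (1), with $\epsilon$ a linear combination of their errors. The set $\mathbf N$ is closed under taking parents and contains no causal node, so it is independent of $\epsilon$. The second equation is the Gaussian regression of $X$ on $\mathbf O$.

For the last claim, give every edge between causal nodes the coefficient one. Each causal node then enters $Y$ with a positive weight. Each node in $\{X\}\cup\mathbf O$ has an edge into a causal node, and these edges can be used to produce any $(\tau,\beta)$. Rescaling the errors of the causal nodes produces any $\sigma$. None of these changes affects $\mathbf N$. ∎

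### A.3 Standardization and canonical form

Let $M$ have parameters $\tau_0,\beta_0,\gamma_0,\sigma_0,\sigma_{x,0}$. We replace $X$ and $Y$ by
$$(X-\gamma_0^T\mathbf O)/\sigma_{x,0}\qquad\text{and}\qquad (Y-\tau_0X-\beta_0^T\mathbf O)/\sigma_0 .$$
Every model still has the form (1), and $\tau$ and $\hat\tau$ undergo the same affine map. Applying this map to all estimators preserves safety and gains. **From now on, $M$ has $\tau=0$, $\beta=\gamma=0$ and $\sigma=\sigma_x=1$.**

If $\mathrm{pa}(X)\subseteq\mathbf O$, then $\xi$ is the rescaled error of the node $X$. In that case, the possible values of $\gamma$ are exactly the vectors supported on $\mathrm{pa}(X)$.

We also write $X$ and $Y$ for the observed columns in $\mathbb R^n$. Let $U$ be the $n\times k$ matrix obtained by orthonormalizing the columns of $\mathbf O$, taking parents of $X$ first. Define
$$g=U^TX,\qquad y=U^TY,\qquad \rho=|X-UU^TX|,\qquad T=\rho\hat\tau .$$

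Choose an orthonormal basis of the orthogonal complement of the columns $X$ and $\mathbf O$, depending only on these columns. Split it into blocks of sizes $\nu_1=\lceil (m-1)/2\rceil$ and $\nu_2=\lfloor (m-1)/2\rfloor$. Both are at least $m/4$. Let $s_i^2$ be the mean square of the coordinates of $Y$ in block $i$.

In any model, given the columns of $\mathbf O$, the four objects $(g,y)$, $(\rho,T)$, $s_1$ and $s_2$ are independent. Their laws are given by
$$g\sim\mathcal N(U^T\mathbf O\gamma,\sigma_x^2I_k),\qquad y-\tau g\sim\mathcal N(U^T\mathbf O\beta,\sigma^2I_k)\ \text{ independently of }g,$$
$$\rho^2\sim\sigma_x^2\chi^2_m,\qquad T\mid\rho\sim\mathcal N(\rho\tau,\sigma^2),\qquad \nu_is_i^2\sim\sigma^2\chi^2_{\nu_i}.$$

## B Proofs of the upper bounds

Let $P_t$ be the law of the sample under $M_t$, in which $Y=tX/\sqrt n+\epsilon$. Note that $nR(\hat\tau,M_t)=1+\eta$. The likelihood ratio of $P_{t+z}$ to $P_t$ is
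$$\Lambda_{t,z}=\exp(zS_t-z^2J/2),\qquad J=|X|^2/n,\quad S_t=X^T(Y-tX/\sqrt n)/\sqrt n .$$
Under $P_t$ we have $nJ\sim\chi_n^2$ and $S_t\mid J\sim\mathcal N(0,J)$. Hence the Fisher information for $t$ is one, and for complex $z$ with $|z|^2<n/2$,
$$E_t|\Lambda_{t,z}|^2=Ee^{|z|^2J}=(1-2|z|^2/n)^{-n/2}. \tag{2}$$

For a safe estimator $\delta$, put
$$h=\sqrt n(\delta-\hat\tau),\qquad b(t)=E_th,\qquad p(t)=\eta-2b'(t).$$
We have $E_th^2\le4(1+\eta)$. By (2), the formula $b(t+z)=E_t[h\Lambda_{t,z}]$ therefore extends $b$ holomorphically to the strip $|\operatorname{Im}z|^2<n/2$.

**Proof of Proposition 3.4.** For an unbiased estimator, the Cramér–Rao inequality gives $nR(\delta,M)\ge1$. Its gain is thus at most $\eta/(1+\eta)=(k+2)/n$.

For a safe estimator, Lemma B.1 below, applied to $(P_t)_{t\in\mathbb R}$ with $v=\eta$, gives
$$0\le \mathrm{gain}(\delta,M_t)\le p(t),\qquad E_th^2\le 2p(t)+2\eta,\qquad |b(t)|\le\sqrt\eta \tag{3}$$
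for all $t$. The last inequality implies
$$\int_Ip\le\eta|I|+4\sqrt\eta, \tag{4}$$
and the claim follows. ∎

**Proof of the upper bound in Theorem 3.1 and of Theorem 3.5(i).** Let $L=L(\eta)$. All $o(\cdot)$ terms refer to $\eta\to0$ and are uniform in everything else. Since $\eta\ge2/n$, we have $L^2\le\frac12\log n$.

*Step 1: a bound on a strip.* By (3) and (4), every interval of length one contains a point $t_0$ with $E_{t_0}h^2\le C\sqrt\eta$. Given $z$ with $|\operatorname{Im}z|\le L+1/L$, choose such a point with $|z-t_0|^2\le L^2+4$. For small $\eta$, the right side of (2) at $z-t_0$ is at most $Ce^{L^2}$. The Cauchy–Schwarz inequality gives
$$|b(z)|\le C\eta^{1/4}e^{L^2/2}=C.$$
Cauchy's estimate on discs of radius $1/L$ now yields $|p(z)|\le CL$ for $|\operatorname{Im}z|\le L$.

*Step 2: from an integral to a single value.* Apply Lemma A.1 to $w(z)=p(z)e^{-z^2/L^2}$, with $a=L$, $A=CL^2$ and $\Delta=2\pi/(L+1)$. The error term is at most $CL^2e^{-L^2-L}=o(\sqrt\eta)$. Since $w\ge0$ on the real line, we may drop all summands except $w(0)$. This gives
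$$\Delta\, p(0)\le\int w+o(\sqrt\eta).$$
Applying (4) to intervals of length one shows that the region $|t|>L^2$ contributes $o(\sqrt\eta)$ to the integral. Hence
$$\mathrm{gain}(\delta,M)\le p(0)\le\frac{L+1}{2\pi}\Big(\int_{-L^2}^{L^2}p+o(\sqrt\eta)\Big). \tag{5}$$
Using (4) once more, we obtain
$$\Gamma_n(M)\le(1+o(1))\frac{2L\sqrt\eta}{\pi}=(1+o(1))\frac1\pi\sqrt{2\eta\log(1/\eta)} .$$

If $k\to\infty$ and $k/n\to0$, then $\eta\sim k/n$. This proves Theorem 3.5(i).

For Theorem 3.1, note that $k/n\le\eta\le4k/n$ when $k\ge2$ and $\eta\le1$. The upper bound therefore holds if $\eta$ is below a small absolute constant. Otherwise $k/n\ge c$, and it follows from $\Gamma_n(M)\le1$. ∎

**Proof of the upper bound in Theorem 3.5(ii).** We improve the bound on the integral in (5). The idea is to hide part of a change in $\tau$ behind weak random confounding.

Let $d=|\mathrm{pa}(X)|$. Let $W$ be the $n\times d$ matrix of observed parents, linearly transformed to have identity population covariance under $M$. Let $t_*=\sqrt n\,k^{-1/4}$. For $0\le t\le t_*$ and $\tau=t/\sqrt n$, draw $\zeta\sim\mathcal N(0,I_d)$ and generate the sample with
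$$X=\sqrt{\tau/(2n)}\,W\zeta+\xi,\qquad Y=-\sqrt{\tau/(2n)}\,W\zeta+\tau\xi+\epsilon .$$
Here $\xi$ and $\epsilon$ are standard Gaussian, and all other equations for $\mathbf N$ are as in $M$. For each $\zeta$, this is a model on $\mathcal G$ with effect $\tau$ and $\sigma=\sigma_x=1$. Let $Q_t$ be the mixture over $\zeta$, so that $Q_0=P_0$.

*Step 1: Fisher information.* Let $a_1,\dots,a_d$ be the non-zero eigenvalues of $WW^T/n$, and put $a_j=0$ for $d<j\le n$. The Wishart moments give
$$E\sum_{j\le d} a_j=d,\qquad E\sum_{j\le d}(a_j-1)^2=d(d+1)/n .$$
The only factor of the density that depends on $t$ is that of $(X,Y)$ given the non-descendants of $X$. In an eigenbasis of $WW^T$, the coordinate pairs of $(X,Y)$ are conditionally independent and centered Gaussian, with covariance matrices
$$\Sigma_j(\tau)=\begin{pmatrix}1&\tau\\ \tau&1+\tau^2\end{pmatrix}+\frac{a_j\tau}{2}\begin{pmatrix}1&-1\\-1&1\end{pmatrix}.$$
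A pair with $j>d$ has Fisher information one for $\tau$. For $j\le d$, the eigenvalues of $\Sigma_j$ are at least $1-\tau$, so the information is
$$\tfrac12\operatorname{tr}\big[(\Sigma_j^{-1}\Sigma_j')^2\big]\le\frac{\operatorname{tr}[(\Sigma_j')^2]}{2(1-\tau)^2}=\frac{1+(a_j-1)^2+2\tau a_j+4\tau^2}{2(1-\tau)^2}.$$
Since $\tau\le k^{-1/4}\to0$, the information for $t$ is at most $1-d/(2n)+o(k/n)$, uniformly on $[0,t_*]$. Thus Lemma B.1 applies to $(Q_t)$ with
$$v=(1-\phi/2+o(1))\eta .$$

Write $\bar b(t)=E_{Q_t}h$. We have $1/t_*=o(\sqrt\eta)$ and $L^2=o(t_*)$. The lemma therefore gives
$$\bar b(t)\ge-\sqrt v-o(\sqrt\eta)\qquad\text{for }0\le t\le L^2+1. \tag{6}$$

*Step 2: return to $P_t$.* By (6) and $\bar b(0)=b(0)\le\sqrt\eta$, the non-negative function $v-2\bar b'$ has integral at most $C\sqrt\eta$ over $[0,L^2+1]$. Lemma B.1, (3) and (4) then provide a point $t_1\in[L^2,L^2+1]$ with
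$$E_{P_{t_1}}h^2+E_{Q_{t_1}}h^2\le C\sqrt\eta .$$
Under $P_t$ the covariance matrices lack the rank one term. Pair $j$ therefore contributes $\frac12(x_j-\log(1+x_j))\le x_j^2/4$ to the Kullback–Leibler divergence of $Q_t$ from $P_t$, where $0\le x_j\le2a_j\tau$. The divergence is thus at most $2dt^2/n$. It bounds the squared Hellinger distance $\int(\sqrt{dP_t}-\sqrt{dQ_t})^2$. By Cauchy–Schwarz,
$$|b(t_1)-\bar b(t_1)|\le t_1\sqrt{2d/n}\,\Big(\sqrt{E_{P_{t_1}}h^2}+\sqrt{E_{Q_{t_1}}h^2}\Big)\le CL^2\eta^{3/4}=o(\sqrt\eta).$$
Hence $b(t_1)\ge-\sqrt v-o(\sqrt\eta)$.

Replacing $Y$ by $-Y$ gives a point $t_2\in[-L^2-1,-L^2]$ with $b(t_2)\le\sqrt v+o(\sqrt\eta)$. It follows that
$$\int_{-L^2}^{L^2}p\le\int_{t_2}^{t_1}p\le4\sqrt v+o(\sqrt\eta).$$
Inserting this into (5) proves the claim. ∎

**Lemma B.1.** *Let $\delta$ be safe and $h=\sqrt n(\delta-\hat\tau)$. For $t$ in an interval, let $Q_t$ be a mixture of sample laws of models with $\tau=t/\sqrt n$ and $\sigma=\sigma_x=1$. Suppose that the $Q_t$ have positive densities that are continuously differentiable in $t$, with Fisher information at most $1-\eta+v$. Put*
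$$b(t)=E_{Q_t}h,\qquad G(t)=nE_{Q_t}\big[(\hat\tau-\tau)^2-(\delta-\tau)^2\big]\ge0 .$$
*Then $b$ is locally absolutely continuous, and for almost all $t$,*
$$b^2+G\le v-2b',\qquad E_{Q_t}h^2\le2(v-2b')+2v .$$
*For $Q_t=P_t$ these inequalities hold for all $t$. Moreover, for $t<t'$ in the interval,*
$$b(t)\ge-\sqrt v-\frac2{t'-t},\qquad b(t')\le\sqrt v+\frac2{t'-t}.$$

*Proof.* Let $S$ be the score at $t$. The second moments of $h$ and $S$ are bounded, so Fubini's theorem shows that $b$ is locally absolutely continuous, with $b'=E[hS]$ almost everywhere. Put $Z=\sqrt n\hat\tau-t$. The same argument, applied to $1$ and to $\sqrt n\hat\tau$, gives $ES=0$ and $E[ZS]=1$. For $P_t$, these identities hold everywhere by (2).

Since $EZ=0$ and $EZ^2=1+\eta$, the variable $\Xi=S-Z$ has mean zero and $E\Xi^2\le v$. As $G=-Eh^2-2E[hZ]$, we obtain
$$b^2\le E(h-\Xi)^2=-G-2b'+E\Xi^2\le v-2b'-G .$$
Together with $Eh^2\le2E(h-\Xi)^2+2E\Xi^2$, this gives the first two inequalities.

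Now let $u=-b-\sqrt v$. Almost everywhere on $\{u>0\}$ we have $u'\ge(b^2-v)/2\ge u^2/2$. If $u(t)>0$, then $u$ stays positive on $[t,t']$, and $1/u$ decreases there at rate at least $1/2$. Hence $u(t)\le2/(t'-t)$. The last inequality follows by considering $t\mapsto-b(-t)$. ∎

## C Proofs of the lower bounds

Each construction has two parts. The first reduces the risk by a fraction of order $k/n$ near $M$, without increasing it anywhere. The second uses this reserve to pay for a bias that falls steeply at $M$. We work conditionally on the columns of $\mathbf O$, and all bounds are uniform in them.

**Proof of the lower bound in Theorem 3.1.** Let $\kappa=\min(k,m)/m$. Lemma C.1 below provides an estimator $\delta_1$ and a statistic $\omega=\omega(g,y,\rho,s_1)\in[0,1]$ such that, in every model,
$$R(\delta_1)\le R(\hat\tau)-c_1\kappa\,\sigma^2E[\omega^2/\rho^2].$$

We next choose a bounded function $f$ and set $F=s_2f(T/s_2)$. For $\sigma=1$ and $T\sim\mathcal N(t,1)$, write $D(t)=E[(T-t)F]$. We require that, for all $t$,
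$$D(t)\ge0,\qquad EF^2\le1+\kappa^{-1/2}D(t),\qquad D(0)\ge c\sqrt{\log(e/\kappa)} .$$
If $\kappa$ is below a small absolute constant, Lemma C.2 with $\varepsilon=1/2$ provides such an $f$, because $\nu_2\ge m/4\ge1/(4\kappa)$. Otherwise we take $f=\operatorname{sign}$. In that case $EF^2=1$ and $D(t)=\sqrt{2/\pi}\,e^{-t^2/2}Es_2$, with $Es_2\ge c$.

Let
$$\delta_2=\hat\tau-\sqrt{c_1\kappa}\;\omega F/\rho .$$
Condition on $(g,y,\rho,s_1)$, and put $t=\rho\tau/\sigma$. The conditional risk of $\delta_2$ minus that of $\hat\tau$ is at most
$$\frac{\sigma^2}{\rho^2}\Big(-2\sqrt{c_1\kappa}\,\omega D(t)+c_1\kappa\omega^2\big(1+\kappa^{-1/2}D(t)\big)\Big)\le\frac{\sigma^2}{\rho^2}\Big(c_1\kappa\omega^2-\sqrt{c_1\kappa}\,\omega D(t)\Big).$$
By convexity, the average $\delta=(\delta_1+\delta_2)/2$ satisfies
$$R(\delta)\le R(\hat\tau)-\tfrac12\sqrt{c_1\kappa}\;\sigma^2E\big[\omega D(\rho\tau/\sigma)/\rho^2\big]$$
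in every model, so it is safe. At $M$, the second statement of Lemma C.1 gives
$$\mathrm{gain}(\delta,M)\ge c\sqrt{\kappa\log(e/\kappa)}.$$
The claim follows because $\kappa\ge k/n$ and $x\log(e/x)$ is increasing on $(0,1]$. ∎

**Proof of the lower bound in Theorem 3.5(ii).** We may assume $\phi<1$. Let $k'=k-|\mathrm{pa}(X)|$ and $\kappa=k'/n$. Then $k'\to\infty$ and $\kappa\to0$.

In this proof, $g$ and $y$ denote the last $k'$ coordinates of the vectors defined in Section A.3. The corresponding columns of $U$ are orthogonal to the columns of $\mathrm{pa}(X)$, so $g$ has mean zero in every model. Here the reserve comes from a James–Stein weight, as in Brown (1990) and Spiess (2017).

Fix $\theta,\varepsilon\in(0,1)$. Take $f$ from Lemma C.2 with $\nu=\nu_2$, and let $F=s_2f(T/s_2)$. Define
$$\bar\tau=\frac{g^Ty}{|g|^2},\qquad \lambda=\frac{|g|^2}{|g|^2+\rho^2},\qquad w=\min\Big\{1,\frac{k's_1^2}{|y-\bar\tau g|^2}\Big\},$$
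and, with $A=\{\lambda\le2\kappa\}$,
$$\delta=\hat\tau+1_A\,w\big(\lambda(\bar\tau-\hat\tau)-\theta\sqrt\lambda\,F/\rho\big).$$
This estimator is scale equivariant, so we may compute its risk with $\sigma=\sigma_x=1$.

Let $y_0=y-\tau g$, $\zeta=g^Ty_0/|g|$ and $Z=T-\rho\tau$. Then $|y-\bar\tau g|^2=|y_0|^2-\zeta^2$, and $(w,\zeta)$ is independent of $(|g|,\rho,Z,s_2)$. On $A$ we have
$$\rho(\delta-\tau)=(1-w\lambda)Z+w\sqrt{\lambda(1-\lambda)}\,\zeta-\theta w\sqrt\lambda\,F .$$
We square this and take expectations. The cross terms containing $\zeta$ vanish, because $(w,\zeta)$ and $(w,-\zeta)$ have the same law. Using Lemma C.2(a) and (b), together with $w\le1$ and $\lambda\le2\kappa$, we get
$$\begin{aligned}R(\delta)-R(\hat\tau)\le{}&-E\Big[\frac{1_A\lambda}{\rho^2}\Big]\,E\big[2w-w^2\zeta^2-(2\kappa+\theta^2)w^2\big]\\&-2\theta(1-2\kappa-\varepsilon)\,E[w]\;E\Big[\frac{1_A\sqrt\lambda\,D(\rho\tau)}{\rho^2}\Big].\end{aligned}\tag{7}$$

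We show that the first term is eventually non-positive, uniformly over all models. Condition on $y_0$. The variable $B=\zeta^2/|y_0|^2$ has a $\mathrm{Beta}(\frac12,\frac{k'-1}2)$ law, so $k'B$ has mean one and bounded second moment. The variable $V=s_1^2/(1-B)$ satisfies $E|V-1|^r\to0$ for every fixed $r\ge1$. With $w_0=\min\{1,k'/|y_0|^2\}$, we have
$$w_0\min(1,V)\le w\le w_0\max(1,V),\qquad w_0^2\zeta^2\le w_0\,k'B .$$
Consequently, uniformly in $y_0$,
$$E\big[2w-w^2\zeta^2-(2\kappa+\theta^2)w^2\;\big|\; y_0\big]\ge w_0\,(1-\theta^2-o(1)).$$
Both terms in (7) are therefore eventually non-positive in every model, and $\delta$ is safe.

At $M$ we have $\tau=0$, and $w$, $\lambda/\kappa$ and $\rho^2/n$ all tend to one in probability. Also, $nR(\hat\tau,M)\to1$. By (7), Fatou's lemma and Lemma C.2(c),
$$\mathrm{gain}(\delta,M)\ge(1-o(1))\,\theta(1-\varepsilon)^2\,\frac{2L(\kappa)\sqrt\kappa}{\pi}.$$
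The last fraction is asymptotic to $\sqrt{1-\phi}\,\Gamma^*$. Letting $\theta\uparrow1$ and $\varepsilon\downarrow0$ completes the proof. ∎

### C.1 A reserve under arbitrary confounding

When the means of $g$ and $y$ are unknown, they can only increase the expected values of $|y|^2$ and $|g\pm y|^2$. These statistics therefore give noisy upper bounds on $|\tau|$, which suffice for shrinking $\hat\tau$ safely.

**Lemma C.1.** *Let $k\ge2$, $m\ge3$ and $\kappa=\min(k,m)/m$. There are an absolute constant $c_1\in(0,1]$, an estimator $\delta_1$ and a statistic $\omega=\omega(g,y,\rho,s_1)\in[0,1]$ such that*
$$R(\delta_1)\le R(\hat\tau)-c_1\kappa\,\sigma^2E[\omega^2/\rho^2]$$
*in every model, and $E_M[\omega/\rho^2]\ge c_1R(\hat\tau,M)$.*

*Proof.* Let $\ell=\min(k,m)$.

*Case 1: $\ell\ge48^2$.* Let $j=\lfloor\sqrt\ell/4\rfloor\ge12$, and define
$$Q_1=\frac{|g+y|^2}{2k},\qquad Q_2=\frac{|g-y|^2}{2k},\qquad Q_3=\frac{\rho^2}m,\qquad Q_4=s_1^2,$$
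$$B=\max_i|\log Q_i|,\qquad \omega=e^{-jB/2}.$$
Fix a model. Put $\mu_i=EQ_i$, $B_0=\max_i|\log\mu_i|$ and $\Lambda=\max_i|\log(Q_i/\mu_i)|$, so that $|B-B_0|\le\Lambda$.

Each $Q_i$ is a multiple of a possibly non-central chi-squared variable with at least $\ell/4\ge(2j)^2$ degrees of freedom. By Lemma C.3, $Ee^{2j\Lambda}\le C_0:=4(e^4+e^8)$. Using $\rho^2\le m\sigma_x^2e^\Lambda$ and Jensen's inequality, we obtain
$$E\omega^4\le C_0e^{-2jB_0},\qquad E[\omega^2/\rho^2]\ge\frac{e^{-jB_0}}{C_0\,m\sigma_x^2}. \tag{8}$$

We now bound $\tau$ in terms of $B_0$. Both $\mu_3=\sigma_x^2$ and $\mu_4=\sigma^2$ lie in $[e^{-B_0},e^{B_0}]$. Hence
$$e^{B_0}\ge\max(\mu_1,\mu_2)\ge\tfrac12\big((1+|\tau|)^2\sigma_x^2+\sigma^2\big)\ge e^{-B_0}(1+|\tau|).$$
This gives $|\tau|\le2B_0e^{2B_0}$. Since $j\ge12$, it follows that
$$\frac{\tau^2\sigma_x^2}{\sigma^2}\,e^{-jB_0}\le4B_0^2e^{(6-j)B_0}\le4B_0^2e^{-jB_0/2}\le\frac{16}{j^2}.$$
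Together with (8), this yields
$$\tau^2E\omega^4\le\frac{16C_0^2m}{j^2}\,\sigma^2E[\omega^2/\rho^2].$$

Let $a=j^2/(32C_0^2m)\le1$ and $\delta_1=(1-a\omega^2)\hat\tau$. Given $(g,y,\rho,s_1)$, the estimator $\hat\tau$ has mean $\tau$ and variance $\sigma^2/\rho^2$. Therefore
$$R(\delta_1)-R(\hat\tau)\le-a\sigma^2E[\omega^2/\rho^2]+a^2\tau^2E\omega^4\le-\frac a2\,\sigma^2E[\omega^2/\rho^2].$$
As $a\ge c\kappa$, the first claim holds. At $M$ we have $B_0=0$, so the second claim follows from (8) and $\omega\ge\omega^2$.

*Case 2: $\ell<48^2$.* Here $\kappa\le C/m$. Let $\tilde y$ consist of the first two coordinates of $y$. With $a=e^{-12}/(12m)$, define
$$H=|\tilde y|^2+aT^2,\qquad \delta_1=\Big(1-\frac{as_1^2}{2H}\Big)\hat\tau,\qquad \omega=1\{|\tilde y|^2\le s_1^2\}.$$
By scale equivariance we may take $\sigma=\sigma_x=1$.

Let $E^*$ denote expectation after weighting by $\rho^{-2}$ and normalizing. This only changes the law of $\rho^2$, to $\chi^2_{m-2}$. Given $\rho$, the three-dimensional vector $(\tilde y,T)$ has a uniformly bounded density, so $E^*[1/H]<\infty$. Stein's identity in $T$, with $Es_1^2=1$ and $Es_1^4\le3$, gives
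$$R(\delta_1)-R(\hat\tau)\le-aR(\hat\tau)\,E^*\Big[\frac1H-\frac{3aT^2}{H^2}\Big]. \tag{9}$$

Write $H=(1+\tau^2)(q+\alpha)$, where $\alpha=aT^2/(1+\tau^2)$ and $q$ is an independent non-central $\chi^2_2$ variable. We claim that, for fixed $\alpha>0$,
$$E_q\frac{\alpha}{(q+\alpha)^2}\le\psi(\alpha)\,E_q\frac1{q+\alpha},\qquad \psi(\alpha)=\frac{1}{\max\{1,\log(1/\alpha)\}}. \tag{10}$$
The ratio of the two expectations is always at most one. It is the mean of the decreasing function $\alpha/(q+\alpha)$ under the law of $q$ weighted by $1/(q+\alpha)$. The non-central density is an increasing multiple of the central one. By the association inequality, the ratio is therefore largest in the central case.

In the central case the density of $q$ is at most $1/2$, so the left side of (10) is at most $1/2$. Integration by parts and $E\log q>0$ give
$$E(q+\alpha)^{-1}=\tfrac12E\log(1+q/\alpha)\ge\tfrac12\log(1/\alpha).$$
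This proves (10).

Since $E^*\alpha\le am$, Markov's inequality gives $E^*\psi(\alpha)\le\frac1{12}+e^{12}am=\frac16$. The function $\psi$ is increasing, while $E_q(q+\alpha)^{-1}$ is decreasing in $\alpha$. A second use of the association inequality thus yields
$$E^*[aT^2/H^2]\le\tfrac16E^*[1/H].$$
Let $\mu=E|\tilde y|^2\ge2(1+\tau^2)$. Then $E^*H\le2\mu$, so (9) and Jensen's inequality give
$$R(\delta_1)-R(\hat\tau)\le-\frac{aR(\hat\tau)}{4\mu}.$$

Finally, for $z>0$ and $v=1+\tau^2$,
$$P(|\tilde y|^2\le z)\le e\,Ee^{-|\tilde y|^2/z}=\frac{ez}{z+2v}\exp\Big(-\frac{\mu-2v}{z+2v}\Big)\le\frac{ez}\mu .$$
Hence $E[\omega^2/\rho^2]\le eR(\hat\tau)/\mu$, which proves the first claim. At $M$, we have $E\omega\ge P(\chi_2^2\le1)P(s_1\ge1)\ge c$, and $\omega$ is independent of $\rho$. This proves the second claim. ∎

### C.2 A steeply falling bias

**Lemma C.2.** *For every $\varepsilon\in(0,1)$ there is $\kappa_0>0$ with the following property. Let $0<\kappa\le\kappa_0$ and $\nu\ge1/(4\kappa)$. Then there is a bounded function $f$ such that, for independent $T\sim\mathcal N(t,1)$ and $\nu s^2\sim\chi_\nu^2$, the quantities $F=sf(T/s)$ and $D(t)=E[(T-t)F]$ satisfy:*

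*(a) $D(t)\ge0$ for all $t$;*

*(b) $EF^2\le1+\varepsilon\kappa^{-1/2}D(t)$ for all $t$;*

*(c) $D(0)\ge(1-\varepsilon)L(\kappa)/\pi$.*

*Proof.* In this proof constants may depend on $\varepsilon$, and $L=L(\kappa)$. Choose $a\in(0,1)$ with $(1-a)^2/(1+2a)\ge1-\varepsilon$. Take a smooth, real, even function $\chi_0$ with compact support in $(-\frac12,\frac12)$, such that $\int\chi_0^2=1$ and $\int\chi_0\ge1-a$.

The convolution $\chi=\chi_0*\chi_0$ satisfies $\chi(0)=1$ and is supported in $[-r,r]$ for some $r<1$. The smoothed Fejér kernel
$$K(x)=\frac1\pi\int\chi(u)e^{iux}\,du=\frac1\pi\Big(\int\chi_0(u)\cos(ux)\,du\Big)^2$$
is non-negative, and $K(0)\ge(1-a)^2/\pi$. Let $f_0$ be the odd function with
$$f_0'(x)=\frac1\pi\int\chi(u/L)\,e^{u^2/2}e^{iux}\,du,$$
and set
$$f=\frac{f_0+(2a/\pi)\arctan}{1+2a}.$$

Put $A=L^3e^{r^2L^2/2}$. Since $r<1$, we have $A^2=o(\kappa^{-1/2})$ as $\kappa\to0$. Two integrations by parts give $|f_0'(x)|\le CA/(1+x^2)$. Fourier inversion gives $\int f_0'=2$, so $f_0(\pm\infty)=\pm1$. It follows that
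$$|f(x)|\le\frac{1+a}{1+2a}+\frac{CA}{1+|x|},\qquad\text{and hence}\qquad f(x)^2\le1+\frac{CA^2}{1+x^2}.$$
We now use the elementary inequalities
$$\frac1{1+x^2/s^2}\le\frac{1+s^2}{1+x^2},\qquad \frac1{1+T^2}\le\frac{2(1+(T-t)^2)}{1+t^2}.$$
Together with $Es^2=1$ and $Es^4\le3$, they give
$$EF^2\le1+\frac{CA^2}{1+t^2}. \tag{11}$$

By Stein's identity, $D(t)=Ef'(T/s)$. Let $z=1-s^{-2}\le1$. Then
$$E[f_0'(T/s)\mid s]=LK(Lt/s)+\frac1\pi\int\chi(u/L)\big(e^{zu^2/2}-1\big)e^{iut/s}\,du .$$
On $|u|\le rL$, the function $e^{zu^2/2}-1$ and its first two derivatives are bounded by $C(|z|+z^2)L^2e^{r^2L^2/2}$. After two integrations by parts, the last integral is therefore bounded in absolute value by
$$\frac{CA(|z|+z^2)(1+s^2)}{1+t^2}.$$
The moments of the chi-squared law give $E[(|z|+z^2)(1+s^2)]\le C\nu^{-1/2}\le C\sqrt\kappa$ for small $\kappa$. Since $A\sqrt\kappa\to0$, this term contributes $o(1)/(1+t^2)$, uniformly in $t$.

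By Jensen's inequality, the arctangent term contributes at least $c/(1+t^2)$. For small $\kappa$ we thus have
$$D(t)\ge\frac{L\,E[K(Lt/s)]}{1+2a}+\frac c{1+t^2}.$$
This proves (a) and (c). Combined with (11) and $A^2=o(\kappa^{-1/2})$, it also proves (b). ∎

### C.3 A moment bound

**Lemma C.3.** *Let $Q$ be a positive multiple of a possibly non-central $\chi^2_\nu$ variable, and let $r$ be an integer with $8\le r\le\sqrt\nu$. Then $E(Q/EQ)^r\le e^4$ and $E(Q/EQ)^{-r}\le e^8$.*

*Proof.* We may take $Q=|Z|^2$ with $Z\sim\mathcal N(\theta,I_\nu)$. Put $\mu=\nu+|\theta|^2$, $a_i=EQ^i$ and $b_i=E[Q^i\theta^TZ]$. These are finite for $i\ge-r-1$, because $\nu>2r+2$. Pairing $Z$ with $-Z$ shows that $b_i\ge0$.

Stein's identity for the vector fields $Q^iZ$ and $Q^i\theta$ gives
$$a_{i+1}=(\nu+2i)a_i+b_i\quad(i\ge-r-1),\qquad b_i=|\theta|^2a_i+2ib_{i-1}\quad(i\ge -r).$$
For $|i|\le r$, the first identity implies $0\le b_{i-1}\le a_i$. Combining the two identities then gives $|a_{i+1}/a_i-\mu|\le4r$. Since $\mu\ge r^2$ and $4r/\mu\le\frac12$, we conclude that
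$$a_r\le(\mu+4r)^r\le e^4\mu^r,\qquad a_{-r}\le(\mu-4r)^{-r}\le e^8\mu^{-r}.$$
∎

## D Proof of Proposition 3.7

Keep the law of $\mathbf N$ and $\sigma=1$ fixed, and let $\theta=(\tau,\beta)$ range over $\mathbb R^{k+1}$. Let $v$ be the first column of the inverse Gram matrix of $(X,\mathbf O)$. As $n\ge k+5$, the inverse Wishart law has finite second moments, so $E|v|^2<\infty$. If $p_\theta$ is the density of the sample, then $\hat\tau-\tau=v^T\nabla_\theta\log p_\theta$.

Let $\delta$ be safe and $h=\delta-\hat\tau$. Then $E_\theta h^2$ is bounded in $\theta$, and
$$E_\theta h^2\le-2E_\theta[h(\hat\tau-\tau)].$$
Let $\psi$ be a Lipschitz function with compact support, and put $K=\int\psi^2E_\theta h^2\,d\theta$. Integration by parts in $\theta$ and the Cauchy–Schwarz inequality give
$$K\le4\int\psi\,E_\theta[h\,v^T\nabla\psi]\,d\theta\le4\Big(K\,E|v|^2\int|\nabla\psi|^2\Big)^{1/2}.$$

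Take $\psi(\theta)=\min\{1,(1-\log|\theta|/\log r)_+\}$ and let $r\to\infty$. In dimension $k+1\le2$ we have $\int|\nabla\psi|^2\to0$, while $\psi=1$ on the unit ball. Hence $E_\theta h^2=0$ for almost all $\theta$ in that ball. The sample laws are mutually absolutely continuous, so $\delta=\hat\tau$ almost surely under $M$, and its gain is zero. ∎
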